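\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Backtracking at the Privacy Cost of One Step:\\
Dimension-Free Gradient Error for All Convex Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private gradient methods normally pay for every step size they use. We give a backtracking algorithm for convex Lipschitz losses that takes one noisy step at each of $K$ geometrically decreasing step sizes. Up to a cutoff on the order, its output has the R\'enyi privacy of a single step, within a constant independent of $K$. Let $\kappa$ be the condition number of the summed loss after an arbitrarily small amount of smoothing and regularization. Under $(\epsilon,\delta)$-differential privacy, the gradient at the output is dominated in convex order by an isotropic Gaussian of scale $O(\sqrt{\log\kappa}\,\log(1/\delta)/\epsilon)$, in every dimension $d$. This extends the accuracy guarantee of objective perturbation, in all norms at once, to every convex Lipschitz loss. With occasional long steps, the algorithm attains Euclidean gradient norm $O(\sqrt d\,\log^2(n\log\kappa)\log(1/\delta)/\epsilon)$ on $n$ records. The dependence on $d$ is optimal, and the dependence on $\kappa$ is exponentially smaller than that of recursive regularization. We prove that R\'enyi privacy requires error of order $\sqrt d\log\log\kappa$ and that concentrated privacy requires $\sqrt{d\log\kappa}$. Both versions of the algorithm can be run in polynomial time at the price of further logarithmic factors.
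\end{abstract}

\section{Introduction}
We study the private minimization of a convex empirical risk,
\begin{equation}\label{eq:erm}
\min_{w\in\R^d}\ F(w;D):=\sum_{z\in D}f(w;z),
\end{equation}
where $D$ holds at most $n$ records and each loss is convex and $1$-Lipschitz. Examples are the geometric median and, for bounded features, logistic regression, support vector machines and quantile regression. We work with the sum, so our error bounds should be divided by $n$ for the average loss. The standard private solver repeats
\[
w_{t+1}=w_t-\eta_t\bigl(\nabla F(w_t;D)+\text{noise}\bigr).
\]

Two difficulties arise. The first is the step size. Its right value is the inverse of the curvature, which depends on the data and varies with the direction. Let $\kappa$ be the ratio between the largest and smallest step sizes that might be needed. Chen and Lee~\cite{CL} search this range by backtracking, and use the sparse vector technique so that rejected step sizes are free. Their evidence of accuracy is experimental, and each iteration pays for a new gradient and a new search. Recursive regularization provably makes the gradient small~\cite{ABG}, but it works through $\log\kappa$ scales and pays for all of them.

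The second difficulty is the shape of the error. A bound of order $\sqrt d/\epsilon$ on the Euclidean norm of the gradient allows the whole error to lie in one important direction. Objective perturbation~\cite{CMS,KST} does better. Its output solves $\nabla F(w)+\lambda w=b$ for a noise vector $b$, and for Gaussian $b$ the error in each direction does not grow with $d$. However, it requires smooth losses and a regularization strength proportional to their smoothness. For a loss with a kink it is not private, because the output lands on the kink of an individual record with positive probability.

In this work we address both difficulties with one algorithm. It backtracks through every step size and takes a step at each, using the gradient that it \emph{predicts at its final output}. Each direction settles at the step size that matches its curvature, and privacy is spent on a direction only while it settles. Our contributions are the following.
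\begin{itemize}
\item We prove a R\'enyi privacy bound for the output that does not depend on the number of step sizes (Theorem~\ref{thm:priv}). It needs neither strong convexity nor a bounded domain.
\item We show that the regularized gradient at the output is dominated in convex order by a Gaussian of scale $O(\sqrt{\log\kappa})$ at constant privacy (Theorem~\ref{thm:cx}). In particular its $\ell_\infty$ norm is $O(\sqrt{\log\kappa\,\log d})$, where a Euclidean guarantee yields only order $\sqrt d$.
\item We show that random long steps reduce the Euclidean error to $O(\sqrt d\log^2(n\log\kappa))$ (Theorem~\ref{thm:l2}). Thus a condition number as large as $2^{\mathrm{poly}(n)}$ costs only $O(\log^2 n)$.
\item We give a polynomial-time implementation (Theorem~\ref{thm:time}) and lower bounds for both guarantees (Theorems~\ref{thm:inst} and~\ref{thm:lb}).
\end{itemize}

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} collects the tools we use. Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:lb} gives the lower bounds, and Section~\ref{sec:con} concludes.

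\section{Related Work}\label{sec:rel}
Private selection~\cite{LT,PS} tunes a step size over complete training runs, while Chen and Lee~\cite{CL} tune it within a run. We take from them the aim of paying only for step sizes that matter. We do not use their Armijo test or its privacy bounds.

Geometrically decreasing step sizes underlie iterative localization~\cite{FKT,ALD}, which controls the excess loss. For the gradient norm of smooth convex losses, Arora et al.~\cite{ABG} privatize the recursive regularization of Allen-Zhu~\cite{AZ}. In our normalization their privacy term is $\sqrt d/\epsilon$ times logarithmic factors, including a power of $\log\kappa$, and they prove that $\sqrt d/\epsilon$ is necessary. For the geometric median, Haghifam, Steinke and Ullman~\cite{HSU} localize with about $\sqrt{d\log\kappa}/\epsilon$ records, where $\kappa$ is the ratio of range to precision. In one dimension the problem is essentially a private median. There the dependence on the range is doubly logarithmic under truncated concentrated privacy~\cite{BDRS} and an iterated logarithm under approximate privacy~\cite{CLNSS}.

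Objective perturbation has been refined for smooth losses~\cite{KST,RKW,WA}. Areces, Duchi and Sommers~\cite{ADS} use a random linear tilt to find stationary points of nonsmooth problems without privacy, and point out that the privacy analyses fail in that setting. The regularized exponential mechanism~\cite{GLL} does allow nonsmooth losses. At constant privacy, however, the covariance of its gradient is of the order of the mean Hessian divided by $\lambda$. This gives scale $\sqrt\kappa$ where we obtain $\sqrt{\log\kappa}$.

Our privacy proof is a form of amplification by iteration~\cite{FMTT}. Bounds that are uniform in the number of steps are known for strongly convex losses~\cite{CYS} and bounded domains~\cite{AT}. Several of our tools come from elsewhere. The backward recursion defining the algorithm is a stochastic control problem, and its martingales are modeled on those of the Parisi equation~\cite{AC}. We pass from Gaussian integration by parts to a Harnack inequality as in~\cite{ATW}, and from there to R\'enyi divergence by the duality discussed in~\cite{AlC}. Our use of random long steps resembles target charging~\cite{CoL}. The implementation nests the multilevel estimator of Asi et al.~\cite{ACJJS}.

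\section{Preliminaries}\label{sec:pre}
Datasets are \emph{neighbors}, written $D\sim D'$, if one is obtained by adding a record to the other. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $Z$ for a standard Gaussian vector. Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant.

\begin{definition}[Privacy~\cite{DR,Mir,BS}]
Let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\E_Q(dP/dQ)^\alpha$. A mechanism $\mathcal M$ is $(\alpha,\epsilon)$-RDP if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\epsilon$ for all $D\sim D'$. It is $\rho$-zCDP if it is $(\alpha,\alpha\rho)$-RDP for all $\alpha>1$. It is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all $D\sim D'$ and all events $E$.
\end{definition}

\begin{lemma}[\cite{Mir,BS}]\label{lem:rdp}
The divergence $D_\alpha$ is nondecreasing in $\alpha$, and the following hold.
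\begin{enumerate}
\item[(a)] $(\alpha,\epsilon)$-RDP implies $(\epsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP.
\item[(b)] If $D_\alpha(P\|Q)\le\epsilon$, then $P(E)\le(e^\epsilon Q(E))^{1-1/\alpha}$ for every event $E$.
\item[(c)] $D_\alpha(\mathcal N(x,I)\|\mathcal N(0,I))=\alpha\|x\|^2/2$, and uniform bounds on $D_\alpha$ add under adaptive composition.
\item[(d)] For $\alpha\ge2$, $D_\alpha(P\|R)\le\frac32D_{2\alpha}(P\|Q)+D_{2\alpha}(Q\|R)$.
\item[(e)] Under $\rho$-zCDP, the outputs on datasets that differ by $m$ records have Kullback--Leibler divergence at most $\rho m^2$.
\end{enumerate}
\end{lemma}

Our upper bounds use only two properties of~\eqref{eq:erm}: each $F(\cdot;D)$ is convex and $n$-Lipschitz, where $n\ge2$, and $F(\cdot;D)-F(\cdot;D')$ is $1$-Lipschitz for $D\sim D'$. We usually omit $D$.

\begin{definition}[Smoothing and condition number]
For $r,\lambda>0$, let $F_r(w)=\E F(w+rZ)$ and $\kappa=n/(\lambda r)$.
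\end{definition}
The function $F_r$ is smooth, convex and $n$-Lipschitz, with $\nabla^2F_r\preceq(n/r)I$ and $F\le F_r\le F+nr\sqrt d$. If $\nabla F$ is $\beta$-Lipschitz, then $\|\nabla F-\nabla F_r\|\le\beta r\sqrt d$. The parameters $r$ and $\lambda$ are public and arbitrary. They enter our noise levels only through $\log\kappa$, so both can be very small.

We also use two textbook facts.

\begin{lemma}[Moreau envelope]\label{lem:moreau}
Let $v$ be smooth, convex and $n$-Lipschitz, and let $u(w)=\min_x\{v(x)+\|x-w\|^2/(2\eta)\}$. Then $u$ has the same three properties, and $v-\eta n^2/2\le u\le v$. With $x=w-\eta\nabla u(w)$,
\[
\nabla u(w)=\nabla v(x),\qquad I-\eta\nabla^2u(w)=(I+\eta\nabla^2v(x))^{-1}.
\]
In particular $\nabla^2u\preceq I/\eta$, and $\nabla^2v\preceq I/\tau$ implies $\nabla^2u\preceq I/(\tau+\eta)$.
\end{lemma}

\begin{lemma}[Gaussian Poincar\'e inequality]\label{lem:poin}
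If $h:\R^d\to\R^d$ is Lipschitz with Jacobian $\nabla h$, then $\E\|h(Z)-\E h(Z)\|^2\le\E\|\nabla h(Z)\|_F^2$.
\end{lemma}

\section{Algorithms}\label{sec:alg}
We present the algorithm and its privacy, then its two accuracy guarantees, and then its implementation. The appendices contain the proofs.

\subsection{Look-Ahead Backtracking}
Fix a backtracking ratio $q\ge2$ and a number of steps $K$ with $q^K\ge1+\kappa$. Define scales and step sizes by
\begin{equation}\label{eq:tau}
\tau_t=\frac{q^{K-t}}{\lambda(q^K-1)},\qquad \eta_t=\tau_t-\tau_{t+1}.
\end{equation}
Then $\tau_0-\tau_K=1/\lambda$ and $\tau_K\le r/n$. For a noise level $\sigma$, define the \emph{look-ahead objectives} backwards from $u_K=F_r$:
\begin{equation}\label{eq:u}
v_t(x)=\E\,u_{t+1}(x+\sigma\tau_{t+1}Z),\qquad
u_t(w)=\min_x\Bigl\{v_t(x)+\frac{\|x-w\|^2}{2\eta_t}\Bigr\}.
\end{equation}
By Lemma~\ref{lem:moreau} these functions are smooth, convex and $n$-Lipschitz, with $\nabla^2u_t\preceq I/\tau_t$ and $\nabla^2v_t\preceq I/\tau_{t+1}$.

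\begin{algorithm}[h]
\caption{Look-Ahead Backtracking, plain or long-step version}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: objective $F$, privacy parameter $\mu\in(0,1)$, ratio $q\ge2$, parameters $r,\lambda>0$
\State $\sigma\gets46q/\mu$, \ $K_0\gets\lceil\log_q(1+\kappa)\rceil$, \ $K\gets K_0$
\If{long-step version}
\State $L\gets$ least integer $L\ge2$ with $q^{L-1}\ge n(K_0+L)$
\State $K\gets$ least multiple of $L$ that is at least $K_0$
\EndIf
\State Define $\tau_t,\eta_t,u_t$ by~\eqref{eq:tau} and~\eqref{eq:u}, and set $w_0\gets0$
\For{$t=0,\dots,K-1$}
\State $\gamma_t\gets\eta_t$ \Comment{ordinary step}
\If{long-step version and $L$ divides $t+1$}
\State with probability $1/2$, set $\gamma_t\gets\tau_t$ \Comment{long step}
\EndIf
\State $w_{t+1}\gets w_t-\gamma_t\nabla u_t(w_t)+\sigma\tau_{t+1}Z_t$, where $Z_t\sim\mathcal N(0,I)$
\EndFor
\State \textbf{Output}: $w_K$ \Comment{earlier iterates are not released}
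\end{algorithmic}
\end{algorithm}

In the plain version of Algorithm~\ref{alg}, $\nabla u_t(w_t)$ equals the conditional expectation of the final gradient $\nabla F_r(w_K)$. For intuition about privacy, consider a direction of curvature $h$. While $\tau_t\gg1/h$, later steps undo any displacement in that direction. Once $\tau_t\ll1/h$, the remaining displacement is hidden by earlier noise. Only the scales near $1/h$ should cost privacy. The next theorem confirms this for all convex objectives, even though their curvature changes from point to point.

\begin{theorem}\label{thm:priv}
Both versions of Algorithm~\ref{alg} are $(\alpha,\alpha\mu^2/2)$-RDP for every $1<\alpha\le1/\mu$.
\end{theorem}

A single step is a Gaussian mechanism whose ratio of sensitivity to noise is about $q/\sigma$. For the whole run this ratio is replaced by $\mu=46q/\sigma$, whatever the values of $K$ and $d$. The choice $\mu=\min\{1/\alpha,\sqrt{2\epsilon/\alpha}\}$ gives $(\alpha,\epsilon)$-RDP. For $\epsilon\le1$ and $\delta\le1/2$, the choice
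\begin{equation}\label{eq:mu}
\mu=\frac{\epsilon}{3\log(1/\delta)}
\end{equation}
gives $(\epsilon,\delta)$-DP, by Lemma~\ref{lem:rdp}(a) with $\alpha=1/\mu$.

\subsection{Gaussian-Dominated Gradients}
Let $\Phi(w)=F_r(w)+\frac\lambda2\|w\|^2$, with minimizer $w^*$. Gaussian objective perturbation would make $\nabla\Phi$ exactly Gaussian at the output. The plain version does at least as well as a Gaussian on every convex measure of error.

\begin{theorem}\label{thm:cx}
Let $G=\nabla\Phi(w_K)$ in the plain version, and let $\nu=2\sigma\sqrt K$. Then
\[
\E\,\phi(G)\le\E\,\phi(\nu Z)\qquad\text{for every convex }\phi:\R^d\to\R .
\]
\end{theorem}

With $q=2$ and~\eqref{eq:mu}, we have $\nu=O(\sqrt{\log(2+\kappa)}\,\log(1/\delta)/\epsilon)$. The function $\phi$ may depend on the dataset, and the algorithm does not need to know it.

\begin{corollary}\label{cor:cx}
In the setting of Theorem~\ref{thm:cx}, $\E G=0$ and $\E GG^\top\preceq\nu^2I$. Every unit vector $x$ satisfies $\Pr[|\ip Gx|\ge a\nu]\le2e^{-a^2/2}$ for $a>0$, and $\E\|G\|_\infty\le\nu\sqrt{2\log(2d)}$. Moreover,
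\[
\E\,\Phi(w_K)-\Phi(w^*)\le\E\sup_w\bigl\{2\nu\ip Z{w-w^*}-\bigl(\Phi(w)-\Phi(w^*)\bigr)\bigr\}.
\]
\end{corollary}

The last expression is a local Gaussian width of the given objective. It reflects the growth of $\Phi$ in each direction, although the algorithm uses no preconditioner.

\subsection{Random Long Steps}
The factor $\sqrt K$ in $\nu$ arises because the predicted gradient performs a random walk in each direction that has not yet settled. A long step resets this walk. It also makes the preceding predictions wrong, which endangers the privacy argument. For that reason each long step is taken only with probability $1/2$.

\begin{theorem}\label{thm:l2}
Let $\Gamma=F_r(0)-\inf F_r$ and $\ell=\log_2(n\log_2(2+\kappa))$. The long-step version satisfies
\[
\E\|\nabla F_r(w_K)\|^2\le2\lambda\Gamma+C\,\frac{q^4\ell^4d}{\mu^2}.
\]
\end{theorem}

Suppose for example that $\nabla F$ is $\beta$-Lipschitz and $F(0)-\inf F\le\Gamma_0$. Take $q=2$, $\lambda=1/\Gamma_0$ and $r=\min\{1/\beta,\Gamma_0/n\}/\sqrt d$. Then $\lambda\Gamma\le2$, $\|\nabla F-\nabla F_r\|\le1$ and $\kappa=n\sqrt d\max\{\beta\Gamma_0,n\}$. Under~\eqref{eq:mu}, the average loss satisfies
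\[
\E\Bigl\|\frac1n\nabla F(w_K)\Bigr\|=O\Bigl(\frac{\sqrt d\,\log(1/\delta)}{n\epsilon}\,\log^2(n\log\kappa)\Bigr).
\]
Overestimating $\beta$ and $\Gamma_0$ by a factor $2^n$ changes only the constant. Privacy holds even if the estimates are wrong.

\subsection{Computing the Look-Ahead Gradients}
The function $u_t$ involves $K-t$ nested expectations and minimizations. Only the first few affect its gradient noticeably, and each of those multiplies the cost by a polylogarithmic factor. We count subgradient evaluations of $F$, real arithmetic operations and exact random samples.

\begin{theorem}\label{thm:time}
Let $\xi\in(0,1)$, $N=16+nd\log_2(2+\kappa)/(\mu\xi)$ and $2\le q\le N$. Each version of Algorithm~\ref{alg} has an implementation with expected running time $N^{O(1+\log\log N/\log q)}$. Its output is within total variation distance $\xi$ of $w_K$, and it is $(\alpha,7\alpha\mu^2)$-RDP for $2\le\alpha\le1/(4\mu)$.
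\end{theorem}

The time is polynomial for $q=\log_2N$. Compared with $q=2$, this costs a factor $O(\log N)$ in $\nu$ and a factor $O(\log^2N)$ in the gradient norm of Theorem~\ref{thm:l2}.

\section{Lower Bounds}\label{sec:lb}
The first bound holds at every dataset. It applies the Hammersley--Chapman--Robbins argument, which Nikolov and Tang~\cite{NT} used for unbiased private means.

\begin{theorem}\label{thm:inst}
Let the records range over all convex $1$-Lipschitz losses. Suppose a $(2,\epsilon)$-RDP algorithm has an output $\hat w$ with $\E\nabla\Phi(\hat w)=0$ on every dataset. Then $\E\ip{\nabla\Phi(\hat w)}x^2\ge1/(e^\epsilon-1)$ for every unit vector $x$ and every dataset with fewer than $n$ records.
\end{theorem}

For $\epsilon\le1$ and $q=2$, Corollary~\ref{cor:cx} gives $O(\log(2+\kappa)/\epsilon)$ for the same quantity. Among algorithms with centered gradients, the plain version is therefore optimal within one logarithm, in each direction and on each such dataset.

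The second bound is a packing argument in the style of~\cite{BDRS} and applies to all algorithms. Fix an integer $B\ge16$. Consider datasets of at most $n$ losses $|\ip{e_j}w-z|$, where $e_j$ is a coordinate vector and $z\in\{4r,8r,\dots,4Br\}$. With $\lambda=1/(4Brn)$, these datasets have $\lambda\Gamma\le1$ and $\kappa=4Bn^2$.

\begin{theorem}\label{thm:lb}
For every private algorithm, one of these datasets has
$\E\|\nabla F_r(\hat w)\|\ge\frac{\sqrt d}8\lfloor\min\{m^*,n/d\}\rfloor$, where
\[
m^*=\begin{cases}
(\alpha-1)\log\dfrac{\log(B/2)}{1+\alpha\epsilon}&\text{under $(\alpha,\epsilon)$-RDP},\\[8pt]
\sqrt{\log(B/8)/(2\rho)}&\text{under $\rho$-zCDP},\\[4pt]
\dfrac1\epsilon\log\dfrac1{4/B+2\delta/\epsilon}&\text{under $(\epsilon,\delta)$-DP}.
\end{cases}
\]
\end{theorem}

Take $B\ge n\ge dm^*$ with $m^*\ge1$. For fixed $\alpha$ and $\epsilon$, the error under RDP is $\Omega(\sqrt d\log\log\kappa)$. Theorem~\ref{thm:l2} matches this up to squaring the double logarithm once $\log\kappa\ge n^{\Omega(1)}$. Under zCDP the error is $\Omega(\sqrt{d\log\kappa})$ for fixed $\rho$. Hence Theorem~\ref{thm:l2} cannot be obtained by adding up the zCDP costs of noisy gradients and sparse vector calls. Finally, when $B\ge1/\delta$ and $\delta\le\epsilon^2$, the factor $\log(1/\delta)$ cannot be replaced by its square root.

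\section{Conclusions}\label{sec:con}
For convex Lipschitz losses, a sweep through all step sizes can be made as private as one step, up to a constant and a cutoff on the R\'enyi order. This yields the directional accuracy of objective perturbation without its smoothness requirement. It also yields the optimal dimension dependence with only a doubly logarithmic price for conditioning. These two guarantees come from different versions of the algorithm, and we do not know whether they can hold together. We do not claim that the double logarithm is necessary under $(\epsilon,\delta)$-DP. Our running time is a large polynomial, and we have not run experiments.

\appendix

\section{Proof of Theorem~\ref{thm:priv}}
The following notation is used in all appendices. Put
\[
g_t=\nabla u_t(w_t),\qquad S_t=\tau_t\nabla^2u_t(w_t),\qquad P_t=I-S_t,\qquad J_t=\frac{\partial w_{t+1}}{\partial w_t}=I-\frac{\gamma_t}{\tau_t}S_t .
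\]
The three matrices are symmetric and lie between $0$ and $I$. For an ordinary step, $J_t$ equals $J_t^\circ:=I-(1-1/q)S_t$. We call the random choices of long steps the \emph{coins}. Let $\mathcal F_t$ be generated by the noise and coins of the steps before $t$. The transition operator of an ordinary step is
\[
(T_t\psi)(w)=\E\,\psi\bigl(w-\eta_t\nabla u_t(w)+\sigma\tau_{t+1}Z\bigr).
\]
Lemma~\ref{lem:moreau} gives
\begin{equation}\label{eq:mart}
T_t\nabla u_{t+1}=\nabla u_t .
\end{equation}

\begin{lemma}[Integration by parts]\label{lem:ibp}
Fix all coins and times $a<e$. Let each $h_t$ be a bounded vector function of $Z_0,\dots,Z_{t-1}$. Put $z_a=0$ and $z_{t+1}=J_tz_t+\sigma\tau_{t+1}h_t$. If $\phi$ is smooth with bounded gradient, then
\[
\E\ip{\nabla\phi(w_e)}{z_e}=\E\Bigl[\phi(w_e)\sum_{t=a}^{e-1}\ip{h_t}{Z_t}\Bigr].
\]
\end{lemma}
\begin{proof}
The Jacobian of $w_e$ in $Z_t$ is $\sigma\tau_{t+1}J_{e-1}\cdots J_{t+1}$, and $h_t$ does not depend on $Z_t$. Gaussian integration by parts in $Z_t$ turns the $t$-th term on the right into $\E\ip{\nabla\phi(w_e)}{\sigma\tau_{t+1}J_{e-1}\cdots J_{t+1}h_t}$. Sum over $t$.
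\end{proof}

Call $(\psi_t)_{t\le K}$ a \emph{harmonic family} if $\psi_K$ is smooth and $1$-Lipschitz and $\psi_t=T_t\psi_{t+1}$. Write $b_t=\nabla\psi_t(w_t)$. The chain rule gives
\begin{equation}\label{eq:b}
b_t=J_t^\circ\bar b_t,\qquad\text{where }\bar b_t=(T_t\nabla\psi_{t+1})(w_t).
\end{equation}
This holds for every value of $w_t$, so each $\psi_t$ is $1$-Lipschitz. Define
\[
\Delta_t=\bigl(T_t\|\nabla\psi_{t+1}\|^2\bigr)(w_t)-\|b_t\|^2,\qquad c_t=\Delta_t+\|b_{t+1}-b_t\|^2\le5 .
\]
The next lemma is the reason that $K$ does not appear in Theorem~\ref{thm:priv}.

\begin{lemma}[Bounded energy]\label{lem:energy}
For every harmonic family, $0\le\ip{b_t}{S_tb_t}\le\Delta_t$. In both versions of the algorithm, $\E[\sum_{t=k}^{K-1}c_t\mid\mathcal F_k]\le60$ for every $k$.
\end{lemma}
\begin{proof}
\emph{One ordinary step.} Let $V=(T_t\|\nabla\psi_{t+1}\|^2)(w_t)-\|\bar b_t\|^2\ge0$. By~\eqref{eq:b},
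\[
\Delta_t=V+\ip{\bar b_t}{(I-(J_t^\circ)^2)\bar b_t}.
\]
For $x\in[0,1]$, both $2x^2(1-x)$ and $(1-x)^2$ are at most $1-x^2$. The matrix $S_t$ commutes with $J_t^\circ$ and satisfies $S_t\preceq2(I-J_t^\circ)$, so $\ip{b_t}{S_tb_t}\le\Delta_t$. For an ordinary step we also get
\begin{equation}\label{eq:one}
\E[\|b_{t+1}-b_t\|^2\mid w_t]=V+\|(I-J_t^\circ)\bar b_t\|^2\le\Delta_t .
\end{equation}
Along ordinary steps the expectations of $\Delta_t$ telescope to at most $1$. This proves the lemma for the plain version.

\emph{One block.} In the long-step version put $\zeta=nq^{1-L}$, so that $K\zeta\le1$. Let $i$ be a multiple of $L$, let $j=i+L$, and condition on $\mathcal F_i$. Use superscripts $0$ and $1$ for the runs in which step $j-1$ is ordinary and long, respectively, with the same noise. They agree up to time $j-1$. Let $M_t=\partial w_t/\partial w_i$, so $\|M_t\|\le1$, and let
\[
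X_\theta=\E\|b_j^\theta\|^2-\|b_i\|^2\qquad(\theta=0,1).
\]
Note that $X_0=\sum_{t=i}^{j-1}\E\Delta_t$.

In run $0$ we have $\E\psi_t(w_t)=\psi_i(w_i)$ and, by~\eqref{eq:mart}, $\E w_t=w_i-(\tau_i-\tau_t)\nabla u_i(w_i)$. Differentiating in $w_i$ gives, for $i<t\le j$,
\begin{equation}\label{eq:run0}
\E[(M_t^0)^\top b_t^0]=b_i,\qquad \E M_t^0\succeq I-S_i .
\end{equation}
Next, $\|w_j^1-w_j^0\|\le n\tau_j$. For a $1$-Lipschitz $\psi$, the function $\chi(w)=\E[\psi(w_j^1)-\psi(w_j^0)\mid w_{i+1}=w]$ is therefore bounded by $n\tau_j$. The gradient of $T_i\chi$ at $w_i$ is $J_i^\circ\,\E[\chi(w_{i+1})Z_i]/(\sigma\tau_{i+1})$, which has norm at most $\zeta$ because $\sigma\ge1$. Apply this to $\psi=\psi_j$, and to the linear function whose gradient is the fixed vector $b_i$. With~\eqref{eq:run0} we obtain
\begin{equation}\label{eq:run1}
\bigl\|\E[(M_j^1)^\top b_j^1]-b_i\bigr\|\le\zeta,\qquad
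\ip{b_i}{\E M_j^1b_i}\ge\|b_i\|^2-\Delta_i-\zeta .
\end{equation}
Expanding squares and using $\|M_j^1b_i\|\le\|b_i\|\le1$ gives
\[
\E\|b_j^1-M_j^1b_i\|^2\le X_1+2\zeta,\qquad \E\|M_j^1b_i-b_i\|^2\le2\Delta_i+2\zeta .
\]
Hence $X_1\ge-2\zeta$ and, since $\Delta_i\le X_0$,
\[
\E\|b_j^1-b_i\|^2\le2X_1+4X_0+8\zeta .
\]
The same computation at time $j-1$, using~\eqref{eq:run0} in place of~\eqref{eq:run1}, gives $\E\|b_{j-1}-b_i\|^2\le6X_0$. Averaging over the coin and using~\eqref{eq:one},
\[
\sum_{t=i}^{j-1}\E c_t\le2X_0+\tfrac12\E\|b_j^1-b_{j-1}\|^2\le12X_0+2X_1+8\zeta\le24\cdot\frac{X_0+X_1}2+28\zeta .
\]

\emph{Summing blocks.} The coin is fair, so $(X_0+X_1)/2$ is the actual expected increase of $\|b_t\|^2$ over the block. These increases telescope to at most $1$. The complete blocks after time $k$ thus contribute at most $24+28K\zeta\le52$. An incomplete first block contributes at most $1$ through the $\Delta_t$, at most $1$ through the increments before its last step, and at most $4$ through its last increment.
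\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Fix $D\sim D'$. For $s\in[0,1]$, run the algorithm on $(1-s)F(\cdot;D)+sF(\cdot;D')$, using the same noise and coins for all $s$. This objective is convex and $n$-Lipschitz. Let $Q_s$ be the law of the output.

\emph{The derivative in $s$.} Fix $s$ and take the harmonic family with $\psi_K=F_r(\cdot;D')-F_r(\cdot;D)$. We claim that $\partial_s\nabla u_t=\nabla\psi_t$. This holds for $t=K$. If it holds for $t+1$, apply the implicit function theorem to $\nabla u_t(w)=\nabla v_t(w-\eta_t\nabla u_t(w))$. By Lemma~\ref{lem:moreau},
\[
\partial_s\nabla u_t=(I-\eta_t\nabla^2u_t)\,T_t\nabla\psi_{t+1}=\nabla\psi_t .
\]
All derivatives involved are bounded and continuous, which justifies differentiating under expectations. It follows that $\dot w_t=\partial_sw_t$ satisfies $\dot w_0=0$ and $\dot w_{t+1}=J_t\dot w_t-\gamma_tb_t$.

Let $R_t=\sum_{k=t}^{K-1}\gamma_k\le2\tau_t$, let $b_{-1}=0$, and put $z_t=\dot w_t-R_tb_{t-1}$. Then $z_0=0$, $z_K=\dot w_K$, and
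\[
z_{t+1}=J_tz_t+\sigma\tau_{t+1}h_t,\qquad\text{where }h_t=\frac{R_t}{\sigma\tau_{t+1}}(J_tb_{t-1}-b_t).
\]
Given the coins, $h_t$ depends only on $Z_0,\dots,Z_{t-1}$. By Lemma~\ref{lem:ibp},
\begin{equation}\label{eq:score}
\frac d{ds}\E\phi(w_K)=\E[\phi(w_K)\,\Xi],\qquad\text{where }\Xi=\sum_{t<K}\ip{h_t}{Z_t}.
\end{equation}

\emph{Exponential moments.} We have $\|J_tb_{t-1}-b_t\|\le\|b_{t-1}-b_t\|+\|S_tb_t\|$ and $\|S_tb_t\|^2\le\Delta_t$. With $W=\sum_tc_t$, this gives
\[
\sum_t\|h_t\|^2\le\frac{8q^2}{\sigma^2}(1+W).
\]
Lemma~\ref{lem:energy} gives $\E[\sum_{t\ge k}c_t\mid\mathcal F_{k+1}]\le65$. Now use $W^m\le m!\sum_{t_1\le\dots\le t_m}c_{t_1}\cdots c_{t_m}$ and sum out the last index repeatedly, as in Khas'minskii's lemma. The result is $\E W^m\le m!\,65^m$. Thus $\E e^{xW}\le(1-65x)^{-1}\le e^{130x}$ for $0\le x\le1/130$.

Given the coins, $\exp(2a\Xi-2a^2\sum_t\|h_t\|^2)$ has mean $1$. If $|a|\le1/\mu=\sigma/(46q)$, then $x=16a^2q^2/\sigma^2\le1/130$. By Cauchy--Schwarz,
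\begin{equation}\label{eq:mgf}
\E e^{a\Xi}\le\bigl(\E e^{2a^2\sum_t\|h_t\|^2}\bigr)^{1/2}\le e^{131x/2}\le e^{\mu^2a^2/2}.
\end{equation}

\emph{R\'enyi divergence.} Let $\phi$ be smooth, bounded between two positive constants, and have bounded gradient. Put
\[
p=1+\frac s{\alpha-1},\qquad \Lambda(s)=\frac1p\log\E\phi(w_K)^p,\qquad Y=\frac{\phi(w_K)^p}{\E\phi(w_K)^p}.
\]
By~\eqref{eq:score},
\[
\Lambda'(s)=\frac{\E[Y\log Y]}{(\alpha-1)p^2}+\frac{\E[Y\Xi]}p .
\]
Take $a=(\alpha-1)p\le\alpha\le1/\mu$. The entropy inequality $\E[-aY\Xi]\le\E[Y\log Y]+\log\E e^{-a\Xi}$ and~\eqref{eq:mgf} give $\Lambda'(s)\ge-\mu^2(\alpha-1)/2$. Integrating over $s$,
\[
\E_{Q_0}\phi\le e^{\mu^2(\alpha-1)/2}\,\|\phi\|_{L^{\alpha/(\alpha-1)}(Q_1)} .
\]
By approximation this holds for all measurable $\phi\ge0$. Duality gives $\|dQ_0/dQ_1\|_{L^\alpha(Q_1)}\le e^{\mu^2(\alpha-1)/2}$, that is, $D_\alpha(Q_0\|Q_1)\le\alpha\mu^2/2$.
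\end{proof}

\section{Proof of Theorem~\ref{thm:cx} and Corollary~\ref{cor:cx}}
We first recall a standard fact. If $h:\R^d\to\R^d$ is smooth and $1$-Lipschitz and $\phi$ is convex, then
\begin{equation}\label{eq:cx}
\E\phi(h(Z)-\E h(Z))\le\E\phi(Z).
\end{equation}
To see this, take independent Brownian motions $W,W'$ and let $U_s=\E[\nabla h(W_1)\mid W_s]$, so that $\|U_s\|\le1$. By It\^o's formula, $h(W_1)-\E h(W_1)=\int_0^1U_s\,dW_s$. Adding $\int_0^1(I-U_sU_s^\top)^{1/2}dW_s'$ produces a standard Gaussian, by L\'evy's characterization. The added term has mean zero given $W$, so Jensen's inequality proves~\eqref{eq:cx}.

\begin{proof}[Proof of Theorem~\ref{thm:cx}]
Let
\[
G_t=\bigl(1-\lambda(\tau_t-\tau_K)\bigr)g_t+\lambda w_t .
\]
Then $G_0=0$ and $G_K=G$. By~\eqref{eq:mart} and $\E[w_{t+1}\mid\mathcal F_t]=w_t-\eta_tg_t$, the sequence $G_t$ is a martingale. The Jacobian of $G_{t+1}$ in $Z_t$ is
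\[
\sigma\bigl[(1-\lambda(\tau_{t+1}-\tau_K))S_{t+1}+\lambda\tau_{t+1}I\bigr],
\]
which has norm at most $\sigma(1+\lambda\tau_K)\le2\sigma$. Let $Z$ be independent of the algorithm. Applying~\eqref{eq:cx} conditionally on $\mathcal F_t$ and $Z$ gives
\[
\E\phi\bigl(G_{t+1}+2\sigma\sqrt{K-t-1}\,Z\bigr)\le\E\phi\bigl(G_t+2\sigma\sqrt{K-t}\,Z\bigr).
\]
Chain these inequalities over $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cx}]
Linear and quadratic $\phi$ give the mean and covariance. Exponential $\phi$ gives $\E e^{\ip yG}\le e^{\nu^2\|y\|^2/2}$ for all $y$, which implies the tail and $\ell_\infty$ bounds. By convexity, $\Phi(w_K)-\Phi(w^*)\le\ip G{w_K-w^*}$. Therefore
\[
\Phi(w_K)-\Phi(w^*)\le\sup_w\bigl\{2\ip G{w-w^*}-(\Phi(w)-\Phi(w^*))\bigr\},
\]
as one sees by taking $w=w_K$. The right side is a finite convex function of $G$, so Theorem~\ref{thm:cx} applies.
\end{proof}

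\section{Proof of Theorem~\ref{thm:l2}}
Let $\omega_t=\tr(P_tS_t)\in[0,d]$, and note that $\|P_tS_t\|_F^2\le\omega_t$. Define the \emph{activity} of step $t$ by
\[
\mathcal A_t=\omega_t+\|S_{t+1}-S_t\|_F^2 .
\]
We show that the total activity is $O(d)$, and that the squared gradient grows from one long step to the next only in proportion to the activity between them.

\begin{lemma}\label{lem:act}
In the long-step version, $\sum_{t<K}\E\mathcal A_t\le Cd$.
\end{lemma}
\begin{proof}
By~\eqref{eq:mart}, each coordinate of $w-\tau_t\nabla u_t(w)$ is a harmonic family. Their gradients at $w_t$ are the columns of $P_t$. Let $\hat\Delta_t$ be the sum of their quantities $\Delta_t$. Lemma~\ref{lem:energy} gives
\[
\sum_{t<K}\E\bigl(\hat\Delta_t+\|S_{t+1}-S_t\|_F^2\bigr)\le60d .
\]
For an ordinary step,~\eqref{eq:b} gives $\E[P_{t+1}\mid w_t]=(J_t^\circ)^{-1}P_t\succeq P_t+\frac12P_tS_t$, while $\E[\|P_{t+1}\|_F^2\mid w_t]=\|P_t\|_F^2+\hat\Delta_t$. Since $\omega_t=\tr P_t-\|P_t\|_F^2$, we get
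\[
\E[\omega_{t+1}\mid w_t]\ge\tfrac32\omega_t-\hat\Delta_t .
\]
A step with a coin is ordinary with probability $1/2$, so it satisfies $\E\omega_{t+1}\ge\frac34\E\omega_t-\E\hat\Delta_t$. At most one of two consecutive steps has a coin. Hence
\[
\E\omega_{t+2}\ge\tfrac98\E\omega_t-\tfrac32\E\hat\Delta_t-\E\hat\Delta_{t+1}.
\]
Summing over $t\le K-2$ gives $\frac18\sum_{t\le K-2}\E\omega_t\le2d+150d$. Finally, $\omega_{K-1}\le d$.
\end{proof}

Now fix all coins, and let $\bar g_t=\E[g_{t+1}\mid\mathcal F_t]=\nabla v_t(w_t-\gamma_tg_t)$. For an ordinary step, $\bar g_t=g_t$.

\begin{lemma}\label{lem:epoch}
Let $a<e\le a+A$. Suppose that step $e$ is long and that all steps strictly between $a$ and $e$ are ordinary. Then, given the coins,
\[
\E\|\bar g_e\|^2-\E\|\bar g_a\|^2\le10\sigma^2q^2A^2\sum_{t=a}^e\E\mathcal A_t .
\]
\end{lemma}
\begin{proof}
\emph{Effect of the long step.} With $x=w_e-\eta_eg_e$, we have $g_e=\nabla v_e(x)$ and $\bar g_e=\nabla v_e(x-\tau_{e+1}g_e)$. Since $0\preceq\nabla^2v_e\preceq I/\tau_{e+1}$, co-coercivity of the gradient gives $\ip{g_e-\bar g_e}{g_e}\ge\|g_e-\bar g_e\|^2$. Equivalently, $\ip{g_e-\bar g_e}{\bar g_e}\ge0$. Therefore
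\begin{equation}\label{eq:growth}
\|\bar g_e\|^2-\|\bar g_a\|^2=2\ip{\bar g_e-\bar g_a}{\bar g_e}-\|\bar g_e-\bar g_a\|^2\le2\ip{g_e-\bar g_a}{\bar g_e}-\|\bar g_e-\bar g_a\|^2 .
\end{equation}

\emph{Decomposition of $g_e-\bar g_a$.} Put $U_a=0$, $U_{t+1}=(t+1-a)S_t$ and $H_t=U_{t+1}-qJ_tU_t$ for $a\le t<e$. Then $H_a=S_a$. For $t>a$ we have $qJ_t=I+(q-1)P_t$, so
\[
H_t-S_t=(t-a)\bigl[S_t-S_{t-1}-(q-1)P_tS_{t-1}\bigr].
\]
Writing $P_tS_{t-1}=P_{t-1}S_{t-1}-(S_t-S_{t-1})S_{t-1}$ shows that $\|H_t-S_t\|_F^2\le2q^2A^2\mathcal A_{t-1}$.

Since $g_e-\bar g_a=\sum_{t=a}^{e-1}(g_{t+1}-\bar g_t)$, we can write $g_e-\bar g_a=\sigma Y+Y'$, where
\[
Y=\sum_{t=a}^{e-1}H_t^\top Z_t,\qquad
Y'=\sum_{t=a}^{e-1}\bigl[(g_{t+1}-\bar g_t-\sigma S_tZ_t)+\sigma(S_t-H_t^\top)Z_t\bigr].
\]
The terms of $Y'$ are martingale differences, so $\E\ip{Y'}{\bar g_a}=0$. The first parenthesis has Jacobian $\sigma(S_{t+1}-S_t)$ in $Z_t$. Lemma~\ref{lem:poin} then gives
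\begin{equation}\label{eq:rem}
\E\|Y'\|^2\le6\sigma^2q^2A^2\sum_{t=a}^{e-1}\E\mathcal A_t .
\end{equation}

\emph{The main term.} We have $\bar g_e=\phi(w_e)$ for $\phi(w)=\nabla v_e(w-\tau_e\nabla u_e(w))$. The Jacobian of $\phi$ at $w_e$ is $\E[S_{e+1}\mid\mathcal F_e]\,P_e/\tau_{e+1}$. Apply Lemma~\ref{lem:ibp} to the $i$-th coordinate of $\phi$, with $h_t$ the $i$-th column of $H_t$. By the definition of $H_t$, the vector $z_t$ is the $i$-th column of $\sigma\tau_tU_t$. Summing over $i$,
\[
\E\ip Y{\bar g_e}=\sigma q(e-a)\,\E\tr(S_{e+1}P_eS_{e-1}).
\]
Because $P_eS_e\succeq0$, we have $\tr(S_{e+1}P_eS_e)\le\omega_e$. Also $\|S_{e+1}P_e\|_F^2\le2\mathcal A_e$. Thus
\[
\tr(S_{e+1}P_eS_{e-1})\le\omega_e+\|S_{e+1}P_e\|_F\|S_e-S_{e-1}\|_F\le2(\mathcal A_{e-1}+\mathcal A_e).
\]

Take expectations in~\eqref{eq:growth} and use $2\E\ip{Y'}{\bar g_e}=2\E\ip{Y'}{\bar g_e-\bar g_a}\le\E\|Y'\|^2+\E\|\bar g_e-\bar g_a\|^2$. This gives
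\[
\E\|\bar g_e\|^2-\E\|\bar g_a\|^2\le4\sigma^2qA\,\E(\mathcal A_{e-1}+\mathcal A_e)+\E\|Y'\|^2,
\]
and~\eqref{eq:rem} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
We first bound $g_0$. With $y=\nabla u_K(0)$, smoothness gives
\[
u_K(w)\le u_K(0)-\frac{\tau_K}2\|y\|^2+\frac{\|w+\tau_Ky\|^2}{2\tau_K}.
\]
Pass this quadratic bound through~\eqref{eq:u}. Step $t$ adds $\sigma^2d\tau_{t+1}/2$ and changes the denominator from $2\tau_{t+1}$ to $2\tau_t$. Hence $u_0(0)\le u_K(0)+\sigma^2d\tau_0/2$. Also $\inf u_0\ge\inf u_K$ and $1/\tau_0\le\lambda$. By smoothness of $u_0$,
\[
\|g_0\|^2\le\frac2{\tau_0}\bigl(u_0(0)-\inf u_0\bigr)\le2\lambda\Gamma+\sigma^2d .
\]

Let $k=\lceil\log_2(n^2K)\rceil$ and $A=kL$. Both $k$ and $L$ are $O(\ell)$. The probability that some $k$ consecutive coins all choose ordinary steps is at most $K2^{-k}\le n^{-2}$. This event contributes at most $1$ to $\E\|g_K\|^2$.

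Outside this event, the long steps cut $[0,K]$ into intervals of length at most $A$. Apply Lemma~\ref{lem:epoch} to each interval that ends in a long step, starting from $\bar g_0=g_0$. On the last interval $[a,K]$, the vector $g_K-\bar g_a$ is a sum of at most $A$ martingale differences. Each has second moment at most $\sigma^2d$ by Lemma~\ref{lem:poin}. Therefore
\[
\E[\|g_K\|^2\mid\text{coins}]\le\|g_0\|^2+20\sigma^2q^2A^2\sum_{t<K}\E[\mathcal A_t\mid\text{coins}]+\sigma^2dA .
\]
Average over the coins and apply Lemma~\ref{lem:act}. Since $g_K=\nabla F_r(w_K)$, $A=O(\ell^2)$ and $\sigma=46q/\mu$, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:time}}
\begin{proof}
The quantities $n,d,\sigma,K$ and $1/\xi$ are all $N^{O(1)}$. Fix $t$ and $w$, and put $\iota=\xi/(20\sqrt{dK})$. We estimate $\nabla u_t(w)$ and then bound the effect of the estimation error.

\emph{Truncation.} For a depth $p\ge1$, define $\tilde u_t$ by running~\eqref{eq:u} backwards from $F_r$, placed at time $\min\{t+p,K\}$. On an $n$-Lipschitz function, stage $j$ of~\eqref{eq:u} changes values by at most $n\sigma\sqrt d\,\tau_{j+1}+n^2\eta_j/2$. Each stage is also nonexpansive in the supremum norm. Hence
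\[
\sup|u_t-\tilde u_t|\le\tau_tq^{-p}(n\sigma\sqrt d+n^2).
\]
Both Hessians lie between $0$ and $I/\eta_t\preceq2I/\tau_t$. A function on $\R$ with $|h|\le a$ and $|h''|\le b$ has $|h'|\le\sqrt{2ab}$. Applying this along lines,
\[
\|\nabla u_t-\nabla\tilde u_t\|\le2q^{-p/2}(n\sigma\sqrt d+n^2)^{1/2}.
\]
This is at most $\iota$ for some $p=O(\log N/\log q)$.

\emph{One stage of estimation.} Fix an integer $m\ge1$. For $V\ge n^2$, a \emph{$V$-estimator} of a gradient is a randomized procedure that, at every point, has second moment at most $V$ and squared bias at most $2^{-m}V$. A subgradient of $F$ at $w+rZ$ is an $n^2$-estimator of $\nabla F_r(w)$. Querying a $V$-estimator at a Gaussian perturbation of the point gives a $V$-estimator for the smoothed function.

It remains to handle a Moreau envelope $u$ of a function $v$, with parameter $\eta$. Let $y^*=\nabla u(w)=\nabla v(w-\eta y^*)$. Set $y_0=0$. Let $\hat y_k$ be the answer of a fresh $V$-estimator of $\nabla v$ at $w-\eta y_k$, and let $y_{k+1}$ be the average of $\hat y_0,\dots,\hat y_k$. Convexity gives
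\[
\ip{\nabla v(w-\eta y_k)-y^*}{y_k-y^*}\le0 .
\]
Since $(k+1)(y_{k+1}-y^*)=k(y_k-y^*)+\hat y_k-y^*$, the numbers $a_k=k^2\,\E\|y_k-y^*\|^2$ satisfy
\[
a_{k+1}\le a_k+2\sqrt{a_k2^{-m}V}+4V .
\]
By induction, $a_k\le16kV$ for $k\le2^m$.

Now choose $j\in\{1,\dots,m\}$ with probability $2^{-j}$ and return $y_1+2^j(y_{2^j}-y_{2^{j-1}})$. With the remaining probability return $y_1$. The mean is $\E y_{2^m}$, so the squared bias is at most $16\cdot2^{-m}V$. Since $\E\|y_{2^j}-y_{2^{j-1}}\|^2\le96\cdot2^{-j}V$, the second moment is at most $2V+192mV$. We have built a $200mV$-estimator of $\nabla u$ from at most $m+1$ calls in expectation.

\emph{Nesting and boosting.} After at most $p$ stages we have a $V_p$-estimator of $\nabla\tilde u_t$, where $V_p=(200m)^pn^2$. It uses at most $(m+1)^p$ subgradients in expectation. Choose $m=O(\log^2N)$ with $2^{-m}V_p\le\iota^2$. An average of $\lceil V_p/\iota^2\rceil$ copies then has root mean square distance at most $3\iota$ from $\nabla u_t(w)$. In particular, it is within $6\iota$ with probability at least $3/4$.

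Take the coordinatewise median of $O(n^2+\log N)$ such averages and project it onto the ball of radius $n$. The norm $X$ of the resulting error is always at most $2n$. By Hoeffding's inequality, $X\le6\iota\sqrt d\le\xi/(2\sqrt K)$ except with probability $\xi^2e^{-2n^2}/(8n^2K)$. Hence
\[
\E\bigl[X^2e^{X^2/2}\bigr]\le\xi^2/K .
\]
The implementation uses a fresh estimate of this kind in each step. Its expected time is $N^{O(1)}m^{O(p)}=N^{O(1+\log\log N/\log q)}$.

\emph{Effect of the error.} Given $w_t$ and the coin, an implemented step is a mixture of shifts of the exact Gaussian step. Each shift is at most $qX/\sigma\le\mu X$ standard deviations. Let $1<a\le1/\mu$. The quantity $e^{(a-1)D_a}$ is jointly convex in the two distributions. By Lemma~\ref{lem:rdp}(c) and $e^y\le1+ye^y$, the divergence between the two steps, in either order, satisfies
\[
e^{(a-1)D_a}\le\E e^{a(a-1)\mu^2X^2/2}\le1+\frac{a(a-1)\mu^2}2\,\E\bigl[X^2e^{X^2/2}\bigr].
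\]
Composing $K$ steps, the exact and implemented outputs have divergence at most $a\mu^2\xi^2/2$ in either order. Pinsker's inequality gives the total variation bound.

For neighbors $D,D'$, pass from the implemented output on $D$ to the exact output on $D$, then to the exact output on $D'$, and then to the implemented output on $D'$. If $2\le\alpha\le1/(4\mu)$, Theorem~\ref{thm:priv} and two applications of Lemma~\ref{lem:rdp}(d) bound $D_\alpha$ by $\frac32\alpha\mu^2+3\alpha\mu^2+2\alpha\mu^2\le7\alpha\mu^2$.
\end{proof}

\section{Proof of Theorems~\ref{thm:inst} and~\ref{thm:lb}}
\begin{proof}[Proof of Theorem~\ref{thm:inst}]
Obtain $D'$ by adding the loss $\ip xw$ to $D$. Let $Q,Q'$ be the output laws and let $h(w)=\ip{\nabla\Phi(w;D)}x$. Since $\nabla\Phi(\cdot;D')=\nabla\Phi(\cdot;D)+x$, the assumption gives $\E_Qh=0$ and $\E_{Q'}h=-1$. By Cauchy--Schwarz,
\[
1=\Bigl(\E_Q\Bigl[h\Bigl(\frac{dQ'}{dQ}-1\Bigr)\Bigr]\Bigr)^2\le(e^\epsilon-1)\,\E_Qh^2 .\qedhere
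\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $m=\lfloor\min\{m^*,n/d\}\rfloor$, and assume $m\ge1$. Suppose an event has probability $p_0\le2/B$ on some dataset, and let $p_k$ be its probability after $k$ records are added. We claim that $p_m\le1/2$.
\begin{itemize}
\item Under RDP, Lemma~\ref{lem:rdp}(b) shows that $x_k=\log(1/p_k)+(\alpha-1)\epsilon$ satisfies $x_{k+1}\ge(1-1/\alpha)x_k$. Hence $x_m\ge e^{-m/(\alpha-1)}\log(B/2)\ge1+\alpha\epsilon$, and $p_m\le1/e$.
\item Under zCDP, Lemma~\ref{lem:rdp}(e) and data processing give $p_m\log(B/2)-\log2\le\rho m^2\le\frac12\log(B/8)$, so $p_m\le1/2$.
\item Under $(\epsilon,\delta)$-DP, iterating the definition gives $p_m\le e^{m\epsilon}(2/B+\delta/\epsilon)\le1/2$.
\end{itemize}

Choose $z_1,\dots,z_d$ independently and uniformly from $\{4r,\dots,4Br\}$. Let the dataset contain $m$ copies of $|\ip{e_j}w-z_j|$ for each $j$. Fix $j$ and condition on the other values $z_i$. The $B$ events $\{|\ip{e_j}{\hat w}-z|<r\}$ are disjoint. When the records for coordinate $j$ are absent, at least half of these events have probability at most $2/B$. By the claim, on the full dataset $|\ip{e_j}{\hat w}-z_j|\ge r$ with probability at least $1/4$.

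On that event, $|\partial_jF_r(\hat w)|\ge m\Pr[|\mathcal N(0,1)|\le1]\ge m/2$. Thus $\E|\partial_jF_r(\hat w)|\ge m/8$ for every $j$, and
\[
\E\|\nabla F_r(\hat w)\|\ge\frac1{\sqrt d}\sum_{j=1}^d\E|\partial_jF_r(\hat w)|\ge\frac{m\sqrt d}8 .
\]
Some choice of $z_1,\dots,z_d$ attains at least this average.
\end{proof}

\end{document}
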